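# What GCD Computation in CAD Projection Preserves

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection operator Hp of Han, Dai and Xia takes, at every level, the gcd of the polynomials produced by different projection orders. It is known to preserve enough information to sample every connected component of $f\ne0$. We ask how much topology it preserves. Assume that the leading coefficients met in the computation are constants, as they are with high probability after a random linear change of variables. We prove that $f\neq0$ is then a smooth fibre bundle over the whole set $\mathrm{Hp}\ne0$, over both $\mathbb R$ and $\mathbb C$, and that the fibres of $f=0$ have locally constant homotopy type there. Without an assumption on the leading coefficients, even the number of components of a fibre can change within one cell. With the assumption, the homeomorphism type of the fibres of $f=0$ can still change. We also describe Hp intrinsically for forms in generic coordinates. In that case $m^2$ resultants suffice to eliminate $m$ variables, in place of $m2^{m-1}$.

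## 1. Introduction

Cylindrical algebraic decomposition (CAD) goes back to Collins [5]. Much of its later development concerns smaller projection operators, notably those of McCallum [14] and Brown [2]; see [15] for a recent account. These operators eliminate the variables in one fixed order, and many of the factors they produce depend on that order [4].

Han, Dai and Xia [10] remove such factors by gcd computation. Their operator Hp is justified by *open weak delineability* [9, 10]. Over a connected component of $\mathrm{Hp}\ne0$, and away from a set of codimension at least two, each component of $f\ne0$ meets either all the fibres or none. This is enough for testing semi-definiteness. It does not say whether a fibre can break into pieces or acquire a hole at a root that the gcd has discarded.

In this paper, we ask what the gcd forgets about the fibres. Call $f$ *in monic position* if all leading coefficients met while computing Hp are constants. The condition can be read off from the computation, and a random linear change of variables achieves it with high probability (Proposition 2). Our answer has three parts.

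- In monic position, $f\ne0$ is a smooth fibre bundle over $\mathrm{Hp}\ne0$, with no exceptional set. The fibres of $f=0$ and of $f\ge0$ have constant homotopy type on each cell (Theorem 1). Leading coefficients that depend only on the parameters are also allowed, provided that their zeros are removed from the base.
- For a form in generic coordinates, the squarefree part of Hp is a canonical polynomial in Plücker coordinates. Two orders in each gcd already produce it (Theorem 2).
- There is a cubic form in monic position for which Hp is constant, although two fibres of $f=0$ are not homeomorphic (Theorem 3).

The closest earlier result concerns a single order. Varchenko [18] proved that Zariski equisingularity, which is a condition on one chain of monic iterated discriminants, implies topological triviality of the hypersurface and its ambient space. See [16] for later refinements. Theorem 3 shows that this conclusion fails for Hp, and that Theorem 1 applies at parameter values where the iterated discriminants of all orders vanish.

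Several other works are related. Han [8] proved that the multivariate discriminant divides Hp for the generic form of even degree. A recursion like that of Hp is used by F. Brown [3] to bound the singularities of Feynman integrals. In local singularity theory, Massey [13] showed that constant Lê numbers control the Milnor fibre, while Fernández de Bobadilla [6] showed that they do not control the topological type. Theorems 1 and 3 display a contrast of the same kind.

Section 2 explains the idea on an example, and Section 3 fixes notation. The main theorem is proved in Section 4. Section 5 treats generic coordinates. Section 6 gives the two counterexamples, and Section 7 concludes.

## 2. Main idea

**Example 1.** Consider the polynomial
$$f=x^4-2x^2y^2+2x^2z^2+y^4-2y^2z^2+z^4+2x^2+2y^2-4z^2-4$$
from [10]. Up to constants, eliminating $z$ or $y$ gives
$$f_z=(x^4-2x^2y^2+y^4+2x^2+2y^2-4)(3x^2-y^2-4)^2,$$
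$$f_y=\big((x^2+z^2)^2+2x^2-4z^2-4\big)(4x^2-2z^2-5)^2.$$
All the relevant leading coefficients are constants. A second elimination followed by a gcd gives
$$\mathrm{Hp}(f,[z,y])=(3x^2-4)(x^4+2x^2-4)(4x^2-5).$$
The gcd discards the roots $\pm1$ of one order and the roots $\pm\sqrt{7/6}$ of the other. All four lie in the cell $|x|<\sqrt{\sqrt5-1}$. By Theorem 1, the plane regions $f(\alpha,y,z)\ne0$ are diffeomorphic for all $\alpha$ in this cell.

**Remark 1.** In this example, each $\alpha$ in the cell is covered by one of the two orders. That argument breaks down when more variables are eliminated. A gcd loses control of a set of codimension two, and the next projection can turn this set into a hypersurface.

We therefore follow a different object through the recursion. Consider the critical points of $f$ on the fibres that lie off $f=0$, and take their limits on $f=0$. We show that these limits project onto a set of pure codimension one, which Brown's operator detects whichever variable is eliminated last. No gcd can remove this set. Away from it, a vector field trivializes $f\neq0$.

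## 3. Preliminaries

Throughout, $f\in\mathbb Z[x_1,\dots,x_n]$ is nonconstant and $1\le j<n$. The *parameters* are $t=(x_1,\dots,x_j)$. The variables to be eliminated are indexed by $I=\{j+1,\dots,n\}$, and $m=n-j$. We write $\partial_i=\partial/\partial x_i$, $\mathrm{lc}$ for the leading coefficient and $\mathrm{sqrf}$ for the squarefree part. For $S\subseteq I$, the map $\pi_S$ deletes the coordinates indexed by $S$. The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$.

**Definition 1** ([2, 10]). If $h$ involves $x_i$ and $g=\mathrm{sqrf}(h)$, put $\mathrm{Bp}(h,x_i)=\mathrm{Res}(g,\partial_ig,x_i)$. Otherwise put $\mathrm{Bp}(h,x_i)=h$.

If $h$ is nonzero, so is $\mathrm{Bp}(h,x_i)$.

**Definition 2** (Scheme). Let $\mathcal S$ be a family of subsets of $I$ with $I\in\mathcal S$. A *step* is a pair $(S,i)$ such that $i\in S$ and both $S$ and $S\setminus i$ belong to $\mathcal S$. We call $\mathcal S$ a *scheme* if every nonempty $S\in\mathcal S$ has at least one step. Put
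$$H_\emptyset=f,\qquad H_S=\gcd\{\mathrm{Bp}(H_{S\setminus i},x_i):(S,i)\text{ is a step}\}.$$

For the scheme of all subsets, $H_I=\mathrm{Hp}(f,[x_n,\dots,x_{j+1}])$. A single chain of subsets gives Brown's projection in one order. The projection phase of Algorithm HpTwo in [10] is also a scheme.

**Definition 3** (Position). Let $\lambda$ be the product of $\mathrm{lc}(H_{S\setminus i},x_i)$ over all steps. We say that $f$ is in *regular position* for $\mathcal S$ if $\lambda\in\mathbb Z[t]$, and in *monic position* if $\lambda$ is constant.

We need two standard consequences of semi-algebraic triviality and triangulation.

**Lemma 1** (see [1, Chapter 9]). *Let $Y$ be a closed semi-algebraic set and $\psi:Y\to[0,\infty)$ a proper continuous semi-algebraic function.*

1. *The inclusion $\{\psi\le\rho\}\subseteq Y$ is a homotopy equivalence for all large $\rho$.*
2. *The inclusion $\{\psi=0\}\subseteq\{\psi\le\varepsilon\}$ is a homotopy equivalence for all small $\varepsilon>0$.*

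## 4. Fibre bundles over reduced cells

In this section $f$ is in regular position for a scheme $\mathcal S$. Let $E=\{x\in\mathbb C^n:\lambda(t)\ne0\}$.

**Definition 4** (Polar sets). For $S\subseteq I$, let $\Gamma_S$ be the closure in $E$ of
$$\{x\in E: f(x)\ne0,\ \partial_sf(x)=0\text{ for all }s\in S\},$$
and let $P_S=\Gamma_S\cap\{f=0\}$.

The Zariski and Euclidean closures agree here. If $S'\subseteq S$, then $\Gamma_S\subseteq\Gamma_{S'}$. Every irreducible component of $\Gamma_S$ has dimension at least $n-|S|$, and $f$ does not vanish identically on it. Hence
$$\text{every irreducible component of }P_S\text{ has dimension at least }n-|S|-1.\tag{1}$$

The next lemma is the key step. The ratios $b/a$ in its proof are analogues of Teissier's polar quotients [17].

**Lemma 2.** *Let $i\in S\subseteq I$ and $S'=S\setminus i$. Suppose that $\pi_{S'}$ has finite fibres on $P_{S'}$. Let $g$ be a polynomial that vanishes on $P_{S'}$ and involves no $x_s$ with $s\in S'$. Then $\partial_ig$ vanishes on $P_S$.*

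*Proof.* Let $p\in P_{S'}$ with $\partial_ig(p)\ne0$. We must show that $p\notin\Gamma_S$.

Let $\Gamma$ be an irreducible component of $\Gamma_{S'}\cap\{\partial_ig\ne0\}$ through $p$, and let $\nu:\tilde\Gamma\to\Gamma$ be its normalization. We regard polynomials as functions on $\tilde\Gamma$. The rational function
$$\varphi=\frac{g\,\partial_if}{f\,\partial_ig}$$
is regular where $f\neq0$.

Let $D$ be an irreducible component of $\{f=0\}\subset\tilde\Gamma$, and put $z=(x_l)_{l\notin S}$. On $D$ we have $g=0$ and $\partial_ig\ne0$, so each value of $z$ allows only finitely many values of $x_i$. By the hypothesis on $\pi_{S'}$, the map $z:D\to\mathbb C^{n-|S|}$ has finite fibres. Since $\dim D\ge n-|S|$, this map is a local isomorphism at a general point of $D$.

A normal variety is smooth in codimension one. So near a general point of $D$ we have holomorphic coordinates $(w,z)$ on $\tilde\Gamma$ with $D=\{w=0\}$, and $f$ is $w^b$ times a unit for some $b\ge1$.

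For $s\in S'$, both $\partial_sf$ and $\partial_sg$ vanish on $\Gamma$. The chain rule therefore gives
$$\frac{\partial f}{\partial w}=\partial_if\cdot\frac{\partial x_i}{\partial w},\qquad \frac{\partial g}{\partial w}=\partial_ig\cdot\frac{\partial x_i}{\partial w}.$$
The first identity shows that $\partial x_i/\partial w\not\equiv0$. The second then shows that $g\not\equiv0$ on $\tilde\Gamma$. Thus, near a general point of $D$, the function $g$ is $w^a$ times a unit for some $a\ge1$, and
$$\varphi=\frac{w\,(\partial f/\partial w)/f}{w\,(\partial g/\partial w)/g}=\frac{b+O(w)}{a+O(w)}.$$

It follows that $\varphi$ has no pole along any divisor. By normality, it is regular on all of $\tilde\Gamma$. By continuity, it equals the nonzero constant $b/a$ on the whole of $D$.

Every point of $\nu^{-1}(p)$ lies on some $D$, so $\varphi\ne0$ near $\nu^{-1}(p)$. As $\nu$ is proper and surjective, $p$ has a neighbourhood in $\Gamma$ on which $f\ne0$ implies $\partial_if\ne0$. This holds for each of the finitely many components $\Gamma$ through $p$. Hence $p\notin\Gamma_S$. ∎

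**Proposition 1.** *For every $S\in\mathcal S$, the map $\pi_S$ has finite fibres on $P_S$, and $H_S$ vanishes on $P_S$.*

*Proof.* We use induction on $k=|S|$. The case $k=0$ is clear.

For $k\ge1$, choose a chain $\emptyset=S_0\subset\dots\subset S_k=S$ in $\mathcal S$, with $S_r=S_{r-1}\cup\{s_r\}$. By induction, $H_{S_{r-1}}$ vanishes on $P_{S_{r-1}}\supseteq P_S$ for $1\le r\le k$. This polynomial does not involve $x_{s_1},\dots,x_{s_{r-1}}$, and its leading coefficient in $x_{s_r}$ has no zero on $E$. A value of $\pi_S$ therefore leaves finitely many choices for $x_{s_k}$, then for $x_{s_{k-1}}$, and so on. This proves the first assertion.

Let $(S,i)$ be any step and $g=\mathrm{sqrf}(H_{S\setminus i})$. By induction and Lemma 2, both $g$ and $\partial_ig$ vanish on $P_S$. Hence $\mathrm{Bp}(H_{S\setminus i},x_i)$ vanishes on $P_S$.

Now let $C$ be an irreducible component of $P_S$. By (1) and the first assertion, the closure of $\pi_S(C)$ in $\mathbb C^{n-k}$ has dimension at least $n-k-1$. It lies in the zero set of each of the nonzero polynomials $\mathrm{Bp}(H_{S\setminus i},x_i)$. So it is an irreducible hypersurface whose equation divides all of them. A gcd is unchanged, up to a constant, by extending the coefficient field. This equation therefore divides $H_S$. ∎

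Choose a chain in $\mathcal S$ from $\emptyset$ to $I$ that adds one element at a time. After renumbering the eliminated variables, it consists of the sets $I_k=\{k+1,\dots,n\}$ for $j\le k\le n$. Put
$$h_k=H_{I_k}\in\mathbb Z[x_1,\dots,x_k],\qquad B=\{t\in\mathbb K^j:\lambda(t)H_I(t)\ne0\}.$$
Thus $h_n=f$ and $h_j=H_I$.

Fix a closed cube $Q\subset B$ with nonempty interior. Set $N_j=0$ and $N_k=1+N_{k-1}(1+\deg h_k)$ for $k>j$. For a positive integer $\rho$, define a box and its faces by
$$K_\rho=\{x\in Q\times\mathbb K^m:|x_l|\le\rho^{N_l}\text{ for all }l\in I\},\qquad K_{\rho,l}=\{x\in K_\rho:|x_l|=\rho^{N_l}\}.$$

The leading coefficient of $h_k$ in $x_k$ is bounded away from zero on $Q$. On $K_\rho$, its other coefficients are $O(\rho^{N_k-1})$. By Cauchy's root bound, there is $\rho_0$ such that
$$h_k\text{ has no zero on }K_{\rho,k}\qquad(k\in I,\ \rho\ge\rho_0).\tag{2}$$
From now on we use only integers $\rho\ge\rho_0$. The faces form a locally finite family of closed sets.

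**Lemma 3.** *For each $\eta\in\mathbb K^j$, there is a smooth vector field $V=(\eta,V_{j+1},\dots,V_n)$ on $(Q\times\mathbb K^m)\cap\{f\ne0\}$ such that, wherever $V$ is defined:*

1. *$V_l=0$ in a neighbourhood of each face $K_{\rho,l}$;*
2. *$Vf=0$ in a neighbourhood of $\{f=0\}$.*

*Proof.* For each $p\in Q\times\mathbb K^m$, take a neighbourhood $O_p$ that meets only the faces containing $p$. We define a field on $O_p\cap\{f\ne0\}$.

If $f(p)\ne0$, shrink $O_p$ so that it misses $\{f=0\}$, and take the field $(\eta,0)$.

If $f(p)=0$, let $k$ be the largest index such that $p$ lies on a face $K_{\rho,k}$. Put $k=j$ if $p$ lies on no face. Then $h_k(p)\ne0$, by (2) or because $Q\subset B$. In particular $k<n$. Proposition 1 gives $p\notin\Gamma_{I_k}$. After shrinking $O_p$, the derivatives $\partial_lf$ with $l>k$ have no common zero on $O_p\cap\{f\ne0\}$. On this set put $V_l=0$ for $j<l\le k$, and
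$$V_l=-\Big(\sum_{s\le j}\eta_s\,\partial_sf\Big)\frac{\overline{\partial_lf}}{\sum_{r>k}|\partial_rf|^2}\qquad(l>k).$$
Then $Vf=0$.

In both cases, the local field has $V_l=0$ if $O_p$ meets a face $K_{\rho,l}$, and it has $Vf=0$ if $O_p$ meets $\{f=0\}$. Glue these fields by a locally finite partition of unity on $Q\times\mathbb K^m$. Near any point, only the terms whose supports contain that point contribute. So both properties hold for the glued field. ∎

We can now prove the main result. The trivialization comes from integrating vector fields, as in Ehresmann's theorem.

**Theorem 1.** *Let $f$ be in regular position for a scheme $\mathcal S$, and let $B=\{t\in\mathbb K^j:\lambda(t)H_I(t)\ne0\}$.*

*(a) The projection $\{x\in B\times\mathbb K^m:f(x)\ne0\}\to B$ is a $C^\infty$ locally trivial fibration.*

*(b) The homotopy type of $\{y\in\mathbb K^m:f(\alpha,y)=0\}$ is constant as $\alpha$ ranges over a connected component of $B$. For $\mathbb K=\mathbb R$, the same holds for $\{y:f(\alpha,y)\ge0\}$.*

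*In particular, if $f$ is in monic position for $\mathrm{Hp}$, both statements hold over the whole set $\mathrm{Hp}(f,[x_n,\dots,x_{j+1}])\ne0$.*

*Proof.* Both statements are local on $B$, so we work over the interior of a cube $Q$.

(a) Let $V$ be given by Lemma 3. Consider an integral curve during a time interval in which its $t$-coordinate stays in $Q$. The curve starts in some $K_\rho$. Whenever it is on a face $K_{\rho,l}$, its coordinate $x_l$ is locally constant. Hence it stays in $K_\rho$.

By compactness, there is $\delta>0$ such that $Vf=0$ on $K_\rho\cap\{0<|f|<\delta\}$. So $|f|$ never falls below the smaller of $\delta$ and its initial value. The curve therefore stays in a compact subset of $\{f\ne0\}$, and it exists for as long as $t$ stays in $Q$.

Apply this with $\eta$ running through the real coordinate directions of $\mathbb K^j$. Composing the flows gives a smooth trivialization over the interior of $Q$.

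(b) Let $\alpha,\beta$ be interior points of $Q$. Put $\psi=|f|$ or $\psi=\max(-f,0)$, so that the set under study is $\{\psi=0\}$.

Apply Lemma 1(1) to the function $\max_{l\in I}|x_l|^{1/N_l}$. It allows us to fix $\rho$ so large that intersecting with $K_\rho$ does not change the homotopy types of the fibres of $\{\psi=0\}$ over $\alpha$ and $\beta$.

Take $V$ for $\eta=\beta-\alpha$, and take $\delta$ as in (a). By Lemma 1(2), we may fix $0<\varepsilon<\delta$ so that these two fibres are homotopy equivalent to the corresponding fibres of $K_\rho\cap\{\psi\le\varepsilon\}$.

Let $\chi:\mathbb K\to[0,1]$ be smooth, equal to $0$ near $0$, and equal to $1$ outside the disc of radius $\varepsilon/2$. The field
$$\chi(f)\,V+(1-\chi(f))\,(\eta,0)$$
is smooth on all of $Q\times\mathbb K^m$. Its flow preserves $K_\rho$, as before. It keeps $f$ constant near $K_\rho\cap\{|f|=\varepsilon\}$, so it also preserves $K_\rho\cap\{\psi\le\varepsilon\}$. Its time-one map is a homeomorphism between the fibres of this set over $\alpha$ and $\beta$. ∎

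**Remark 2.** Over $\mathbb R$, the trivialization preserves the sign of every factor of $f$. So (a) also holds for each strict sign condition on $f_1,\dots,f_r$ when $f=f_1\cdots f_r$. The number of components of the fibres, their Betti numbers and their fundamental groups are constant on each cell.

The lifting phase of [10] uses a second list of polynomials, whose zeros the sample points must avoid. In monic position this list is unnecessary.

**Corollary 1.** *Let $f$ be in monic position and $\alpha\in\mathbb R^j$. For $k=j+1,\dots,n$, extend each point $\alpha'\in\mathbb R^{k-1}$ already constructed by one arbitrary point from each open interval cut out by the real roots of $h_k(\alpha',x_k)$. The resulting points meet every connected component of $\{y:f(\alpha,y)\ne0\}$.*

*Proof.* Let $O$ be a component of the fibre of $f\ne0$ over $\alpha'$. Since $O$ is open and $h_k(\alpha',x_k)\not\equiv0$, it has points above one of the intervals $J$. If $k=n$, then $O=J$.

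If $k<n$, apply Theorem 1 with parameters $x_1,\dots,x_k$ and the scheme $\{S\in\mathcal S:S\subseteq I_k\}$. The bundle is trivial over $\{\alpha'\}\times J$, and the part of $O$ above $J$ is a union of components of this bundle. So $O$ contains a component of the fibre over the sample point of $J$. Repeat the argument with that component. ∎

## 5. Generic coordinates

For an $n\times n$ matrix $A$, write $a_1,\dots,a_n$ for its columns, and put $a_S=(a_s)_{s\in S}$ and $f^A(x)=f(Ax)$.

**Proposition 2.** *Fix a scheme and let $d=\deg f$. Choose the entries of $A$ independently and uniformly from $\{1,\dots,N\}$. With probability at least*
$$1-\frac{n+m2^md^{2^m}}{N},$$
*$A$ is invertible and $f^A$ is in monic position. If only the eliminated variables are changed, by a random $m\times m$ matrix, the same bound holds for regular position.*

*Proof.* In the original coordinates, the complex zero set $Z_S$ of the polynomial $H_S$ of $f^A$ depends only on $a_S$. Indeed, let $g$ be a reduced equation of $Z_{S\setminus i}$. The step $(S,i)$ produces the zero set of
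$$\mathrm{Res}\big(g(x+sa_i),\tfrac{\partial}{\partial s}g(x+sa_i),s\big),$$
or that of $g$ if $g(x+sa_i)$ does not involve $s$. A gcd keeps the common irreducible components. This defines $Z_S$ whenever the vectors $a_S$ are independent. Each step at most squares the degree, so $\deg Z_S\le d^{2^m}$.

The leading coefficient of the step $(S,i)$ is constant if the top-degree form of $g$ is nonzero at $a_i$. The column $a_i$ is chosen independently of $a_{S\setminus i}$. By the Schwartz–Zippel lemma, the form vanishes there with probability at most $d^{2^m}/N$. There are at most $m2^m$ steps, and $\det A=0$ with probability at most $n/N$.

For the second statement, use the part of $g$ of top degree in the eliminated variables. Its value at $a_i$ is a polynomial in $t$, and it is the leading coefficient unless it is zero. ∎

Now let $f$ be a form. We attach to it a sequence of hypersurfaces in Grassmannians, in the spirit of the associated hypersurfaces of [7]. The group $SL_k$ acts on $k$-tuples of vectors of $\mathbb C^n$ by linear combinations. Its invariants are the polynomials in the Plücker coordinates.

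**Definition 5.** Put $F_1=\mathrm{sqrf}(f)$. Given $F_k(v_1,\dots,v_k)$ with $k<n$, let $G_k(v_1,\dots,v_{k+1})$ be the discriminant of the binary form
$$(s,s')\mapsto F_k(v_1,\dots,v_{k-1},\,sv_k+s'v_{k+1}),$$
with $G_k=1$ if this form has degree at most one. Let $F_{k+1}$ be the product of the distinct irreducible factors of $G_k$ over $\mathbb C$ that are invariant under $SL_{k+1}$.

These polynomials are homogeneous in each vector and are defined up to constants. Also $G_k\neq0$, because $F_k(v_1,\dots,v_{k-1},sv_k+v_{k+1})$ is the image of a squarefree polynomial under a ring automorphism. By induction,
$$\text{if }\gamma\in GL_n\text{ preserves }f,\text{ then }F_k(\gamma v_1,\dots,\gamma v_k)\text{ is a constant multiple of }F_k.\tag{3}$$

**Theorem 2.** *Let $f$ be a form. Let $\mathcal S$ be a scheme in which every $S$ with $|S|\ge2$ has at least two steps. For all integer matrices $A$ in a dense Zariski open set, $f^A$ is in monic position and its projection polynomials satisfy, up to nonzero constants,*
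$$\mathrm{sqrf}(H_S)(x)=F_{|S|+1}(a_S,Ax)\qquad(S\in\mathcal S).$$

*Proof.* We use induction on $k=|S|$, the case $k=0$ being clear. Write $\xi=Ax$.

For a step $(S,i)$, the polynomial $F_k(a_{S\setminus i},\xi)$ has leading coefficient $F_k(a_{S\setminus i},a_i)$ in $x_i$. This is a nonzero constant for generic $A$. Hence $\mathrm{Bp}(H_{S\setminus i},x_i)$ is a nonzero constant multiple of
$$G^{(i)}=G_k(a_{S\setminus i},a_i,\xi).$$

For the moment, regard the $k+1$ vectors $a_S,\xi$ as indeterminates. The polynomial $G^{(i)}$ is invariant under two kinds of elementary operations:

- adding to $a_i$ or to $\xi$ a multiple of any other of the $k+1$ vectors;
- adding to one vector of $a_{S\setminus i}$ a multiple of another vector of $a_{S\setminus i}$.

Every irreducible factor of $G^{(i)}$ has the same invariance, since the additive group is connected and has no nontrivial characters.

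If $k=1$, these operations generate $SL_2$. If $k\ge2$, let $(S,i')$ be a second step. The only elementary operations not listed for $i$ add a multiple of $a_i$ or of $\xi$ to some $a_l$ with $l\ne i$. Adding a multiple of $a_i$ to $a_l$ is listed for $i'$. Adding a multiple of $\xi$ to $a_l$ is a commutator of that operation with adding $\xi$ to $a_i$. So every common irreducible factor of $G^{(i)}$ and $G^{(i')}$ is invariant under $SL_{k+1}$.

Conversely, an invariant factor of $G_k$ changes only by a constant when its arguments are permuted. It therefore divides every $G^{(i)}$. Thus the common irreducible factors of the $G^{(i)}$ are exactly the factors of $F_{k+1}(a_S,\xi)$.

It remains to specialize $A$. Consider all the distinct irreducible factors of the $G^{(i)}$. Those free of $\xi$ become nonzero constants for generic $A$. The product of the others is squarefree over $\mathbb C(a_S)$, so it stays squarefree for generic $A$. Hence specialization creates no new common factor and no repeated factor. ∎

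**Remark 3.** The intervals of $I$, together with $\emptyset$, form a scheme that satisfies the hypothesis of Theorem 2. It has $m^2$ steps, while the scheme of all subsets has $m2^{m-1}$. For a form in generic coordinates, the two schemes give the same $\mathrm{sqrf}(H_I)$. This reduces the number of resultants; we make no claim about their degrees.

## 6. Examples

We first show that Theorem 1 needs a hypothesis on the leading coefficients. A similar loss of a discriminant factor appears in [8, Remark 2.10].

**Example 2.** Let $f=x_3x_4+x_2^2+x_1$ and $j=1$. Then $H_{\{4\}}=x_3$. Hence $H_{\{3,4\}}=1$ and $\mathrm{Hp}(f,[x_4,x_3,x_2])=1$, so there is a single cell.

The fibre of $f=0$ is a hyperboloid of one sheet for $x_1<0$ and of two sheets for $x_1>0$. So the fibre of $f\ne0$ has two components in the first case and three in the second. Here $\mathrm{lc}(f,x_4)=x_3$, and $f$ is not in regular position.

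Next we show that "homotopy type" cannot be replaced by "homeomorphism type" in Theorem 1(b). Let
$$f(u,v,W)=u^{T}Wv,\qquad u\in\mathbb K^2,\quad v\in\mathbb K^3,\quad W\in\mathbb K^{2\times3}.$$
This is a cubic form in $11$ variables with vanishing Hessian, of the type studied by Gordan and Noether [11] and Perazzo [12]. Write a linear form on this space as
$$\ell=p\cdot u+q\cdot v+\sum_{r,s} C_{rs}W_{rs}.$$

**Lemma 4.** *The linear automorphisms of $\mathbb K^{11}$ that preserve $f$ act transitively on the linear forms with $\operatorname{rank}C=2$.*

*Proof.* Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. For $b,e\in\mathbb K^3$ and $c\in\mathbb K^2$, the substitutions
$$W\mapsto W+(Ju)b^T,\qquad W\mapsto W+c\,(e\times v)^T$$
preserve $f$ and do not change $C$. The first adds $J^TCb$ to $p$. The second adds $(C^Tc)\times e$ to $q$. When $C$ has rank two, these vectors span $\mathbb K^2$ and $\mathbb K^3$ respectively. So we can make $p=0$ and $q=0$.

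The natural action of $GL_2\times GL_3$ on $(u,v,W)$ preserves $f$ and is transitive on the matrices $C$ of rank two. ∎

**Theorem 3.** *Let $f=u^TWv$ and $j=1$, and choose $A$ at random as in the first part of Proposition 2. With probability tending to $1$ as $N\to\infty$, the following hold.*

*(a) $f^A$ is in monic position for $\mathrm{Hp}$, and $\mathrm{Hp}(f^A,[x_{11},\dots,x_2])$ is a nonzero constant.*

*(b) For each of the $10!$ orders of $x_2,\dots,x_{11}$, the iterated Brown projection of $f^A$ is divisible by $x_1$.*

*(c) The real fibres of $f^A=0$ over $x_1=0$ and $x_1=1$ are not homeomorphic.*

*Proof.* By Proposition 2 and the Schwartz–Zippel lemma, we may assume three things. First, the conclusion of Theorem 2 holds for the scheme of all subsets. Second, $f^A$ is in monic position for each single order. Third, the linear form $\ell$ given by the first row of $A^{-1}$ has $\operatorname{rank}C=2$.

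(a) The invariant $F_{10}$ is a homogeneous polynomial in the coefficients of the linear form $\det(v_1,\dots,v_{10},\cdot)$. If it is nonconstant, it defines a hypersurface in the dual space. By (3), this hypersurface is stable under the automorphisms of $f$.

By Lemma 4, these automorphisms have a dense orbit. Its complement $\{\operatorname{rank}C\le1\}$ has codimension two. So no stable hypersurface exists, and $F_{10}$ is constant. By Theorem 2, $H_S$ is constant when $|S|=9$. Hence $H_I$ is constant.

(b) We first prove a claim. Let $g$ be a squarefree form with constant leading coefficient in $x_i$. Let $w$ be a vector with $w_i=0$, and suppose that the complex zero set of $\mathrm{Bp}(g,x_i)$ is invariant under translation by $\mathbb Cw$. Then, for some $c\in\mathbb C$, the zero set of $g$ is invariant under translation by $\mathbb C(w+ce_i)$, where $e_i$ is the $i$-th unit vector.

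The claim is trivial if $g$ is constant. Otherwise, take a line $x+sw$ on which $\mathrm{Bp}(g,x_i)$ has no zero. Along it, the roots of $g$ in $x_i$ are everywhere distinct, so they are entire functions of $s$. They are $O(1+|s|)$ by homogeneity, so they are affine. Their differences never vanish, so they all have the same slope $c$. This is the slope of their mean, which is a linear form in the other variables. Thus $c$ does not depend on $x$. The claim follows by taking closures.

Now fix an order. The final projection polynomial is a form in $x_1$. If it is not divisible by $x_1$, its zero set is empty, and hence invariant under $\mathbb Ce_1$. Apply the claim backwards along the order. We obtain $w\ne0$ such that the zero set of $f^A$ is invariant under $\mathbb Cw$.

Since $f^A$ is squarefree, its derivative along $w$ then vanishes identically. This is impossible, because the eleven partial derivatives of $f$ are nonzero and have no monomial in common, and so are linearly independent.

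(c) By Lemma 4, the fibre over $x_1=\tau$ is linearly isomorphic to
$$X_\tau=\{u^TWv=0\}\cap\Pi_\tau,\qquad \Pi_\tau=\{W_{11}+W_{22}=\tau\}\subset\mathbb R^{11}.$$
Let $C_0$ be the coefficient matrix of $W_{11}+W_{22}$. It has rank two.

At a critical point of $f|_{\Pi_\tau}$ we have $Wv=0$, $u^TW=0$ and $uv^T\in\mathbb RC_0$. The last condition forces $uv^T=0$. So the critical set $\Sigma\subset X_\tau$ is the union of the following subsets of $\Pi_\tau$:
$$M_0=\{u=0,\ v=0\},\quad M_1=\{u=0,\ v\ne0,\ Wv=0\},\quad M_2=\{u\ne0,\ v=0,\ u^TW=0\}.$$

At a point of $M_1$, the four entries of $u$ and $Wv$ have independent differentials on $\Pi_\tau$, because $C_0$ is not of the form $cv^T$. Since $f=u\cdot(Wv)$, the set $X_\tau$ is locally the product of $\mathbb R^6$ with the cone over $S^1\times S^1$, and $\dim M_1=6$.

In the same way, at a point of $M_2$ the six entries of $v$ and $u^TW$ have independent differentials. There $X_\tau$ is locally the product of $\mathbb R^4$ with the cone over $S^2\times S^2$, and $\dim M_2=4$.

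By local homology, $X_\tau$ is not a topological manifold at any point of $M_1\cup M_2$. Every $W$ has a nonzero kernel, so $M_0\subset\overline{M_1}$. Off $\Sigma$, the set $X_\tau$ is smooth. Hence $\Sigma$ is the closure of the set of non-manifold points of $X_\tau$. Moreover, $M_2$ is the set of points at which $\Sigma$ has local dimension four.

Consequently, the set
$$T_\tau=\overline{M_2}\setminus M_2=\{(0,0,W):\operatorname{rank}W\le1,\ W_{11}+W_{22}=\tau\}$$
is determined by the topology of $X_\tau$. A homeomorphism $X_0\to X_1$ would map $T_0$ onto $T_1$.

The set $T_0$ is a cone, so it is contractible. The set $T_1$ consists of the matrices $ab^T$ with $a_1b_1+a_2b_2=1$. Sending such a matrix to its column space makes $T_1$ a bundle of affine planes over $\mathbb{RP}^1$. So $T_1$ is homotopy equivalent to a circle, and $X_0$ and $X_1$ are not homeomorphic. ∎

**Remark 4.** In [10], Hp is defined recursively, and it is also described informally as the gcd of the projection polynomials of all orders. Parts (a) and (b) show that these are different operators, even in random coordinates. Taking a gcd at every level can remove a root that all the complete orders share.

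## 7. Conclusion

In monic position, the gcd in Hp preserves the diffeomorphism type of the fibres of $f\ne0$, and the homotopy types of the fibres of $f=0$ and $f\ge0$. It need not preserve the homeomorphism type of the fibres of $f=0$. The cells of Hp, which were designed for finding sample points, can therefore also be used in monic position to classify the topology of parametric strict inequalities. The same holds for any scheme of selected orders in monic position. For forms in generic coordinates, a scheme with quadratically many resultants already gives the same cells as Hp.
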